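# A critical minority of size $\beta^{-4}$ in binary interaction methods for global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-field equation of kinetic based optimization in which particles exchange information only in pairs. We ask how large a minority at the global minimizer must be to win over a majority sitting at a local one. Let $\beta$ be the inverse temperature and $\Delta$ the gap between the two minima. Without noise the critical mass is $e^{-\beta\Delta+o(\beta)}$, as the Laplace principle predicts. We prove that any fixed, sufficiently small positive noise raises it to $(K+o(1))\beta^{-4}$, with an explicit constant $K$. Below this mass the whole swarm reaches consensus at the local minimum, and above it at the global one. The analysis is one-dimensional. For anisotropic noise it applies in every dimension to data on a coordinate line, and it covers the Rastrigin function.

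## 1 Introduction

Consensus based optimization (CBO) minimizes a cost $E$ by driving particles towards an average of their positions weighted by $e^{-\beta E}$ [12, 5]. Its theory rests on the Laplace principle, by which an exponentially small mass near the global minimizer already dominates this average. Accordingly, in the convergence theorem of Fornasier, Klock and Riedl [7], the required $\beta$ depends only logarithmically on that mass. Fornasier and Sun [8] removed the need for such initial mass for smooth data in dimension at least two.

Benfenati, Borghi and Pareschi [3] introduced kinetic based optimization (KBO), where the weighted average can be taken over just two colliding particles. For this purely binary dynamics and bounded costs, they prove consensus at a point $\tilde v$ with

$$E(\tilde v)\le-\frac1\beta\log\int e^{-\beta E}\,df_0+\frac{\log2}{\beta}.\tag{1.1}$$

Their Theorem 4.1 requires a small initial variance and a noise exponentially small in $\beta$. The analysis of the genetic variant [1] also assumes well-prepared data. See [9] for consensus with random batches and [4] for a survey of kinetic models. These results do not say whether the Laplace principle governs binary interactions when the noise is fixed and $\beta$ is large.

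We test this on the mean-field equation of [3] with the following question, in the spirit of work on informed minorities in animal groups [6]. *A fraction $p$ of the swarm has found the global minimizer $a$, and the rest sits at a local minimizer whose cost is higher by $\Delta$. Which group wins?*

Without noise the threshold is $p\approx e^{-\beta\Delta}$, in agreement with (1.1). With alignment strength $\lambda$ and small noise $\sigma>0$, we prove that it is

$$p_c\sim\left(\frac{\pi\lambda}{\sigma^2\,\Delta\,|E'(z)|\,|a-z|}\right)^{2}\beta^{-4}\qquad(\beta\to\infty),\tag{1.2}$$

where $z$ is the point at which the slope leading down to $a$ crosses the level of the local minimum. Hence exploration noise turns success into failure over an exponentially wide range of $p$, and (1.1) can be wrong by the whole gap $\Delta$. We know of no earlier threshold of this kind for KBO.

The proof makes the following picture rigorous.

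1. The minority gives the majority a variance of order $\sigma^2p$. Selection within the majority converts this variance into a restoring force that overcomes the pull of the minority. Particles must therefore leave the majority one at a time.
2. Just beyond $z$, a particle gives the majority a small weight $g$. It drifts back at speed of order $g$, while its diffusion is only of order $g^2+p$. The ratio reaches $p^{-1/2}$ in a layer of width $1/\beta$, and crossing this layer takes a time $\exp(c/(\beta\sqrt p))$.
3. The minority is itself dragged out of its well in a time of about $e^{\beta\Delta}$. Equating the two times gives (1.2).

Our barrier estimates are a test-function version of Kramers' computation [10]. The functional in Section 3.3 modifies the quantity $\int e^{-\beta E}df$ used in [5, 3]. Conserved nonlinear means, as in Section 4.1, are familiar from consensus protocols [2], and stabilization by noise occurs in other settings through other mechanisms [11].

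Section 2 describes the model and Section 3 derives its main properties. Section 4 determines the limit of the dynamics, first without and then with noise. Section 5 treats higher dimensions and an example, and Section 6 collects the conclusions.

## 2 The binary model for global optimization

### 2.1 The mean-field dynamics

Let $E:\mathbb R\to\mathbb R$ and

$$\omega=e^{-\beta E},\qquad\gamma(v,w)=\frac{\omega(w)}{\omega(v)+\omega(w)}.$$

In the purely binary model of [3], a particle at $v$ meeting one at $w$ moves to $v+\gamma(v,w)(\lambda+\sigma\xi)(w-v)$, where $\xi$ has mean zero and variance one. Measure time in units of $1/\lambda$ and put $\theta=\sigma^2/(2\lambda)$. The mean-field equation of [3, Section 3.3] is then

$$\partial_tf+\partial_v(Bf)=\theta\,\partial_v^2(Af),\tag{2.1}$$

$$B(v)=\int\gamma(v,w)(w-v)\,df(w),\qquad A(v)=\int\gamma(v,w)^2(w-v)^2\,df(w).$$

By a solution we mean the time marginals of a diffusion with generator $\mathcal L=B\partial_v+\theta A\partial_v^2$, whose coefficients are computed from those marginals. The functions $B$ and $\sqrt A$ are continuous in $(v,f)$ for the quadratic Wasserstein distance and grow at most linearly. The Euler scheme and tightness therefore give a global solution with locally bounded moments. Our statements hold for every solution, so uniqueness is not needed. By Itô's formula, $\frac d{dt}\int\phi\,df=\int\mathcal L\phi\,df$ for $\phi\in C^2$ with polynomially bounded derivatives.

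Double integrals are taken against $df(v)\,df(w)$. We write $m=\int v\,df$, $u=v-m$, and

$$\bar\gamma(v)=\int\gamma(v,w)\,df(w),\quad V=\int u^2df,\quad M=\int|u|^3df,\quad D=\int\bar\gamma|u|^3df.$$

A solution *reaches consensus at* $\tilde v$ if $V\to0$ and $m\to\tilde v$ as $t\to\infty$.

### 2.2 The cost function and the initial data

We place the local minimizer at the origin.

**Assumption 2.1.** The function $E$ is $C^2$ with bounded second derivative, and:

1. $E(0)=E'(0)=0$ and $E''(0)>0$;
2. $\{E<0\}$ is an interval $\Omega=(z,z')$ with $0<z<z'$, and $E''>0$ on $[z,z']$;
3. $vE'(v)\ge cv^2$ for some $c>0$ and all large $|v|$.

Any number of further local minima is allowed. Let $a\in\Omega$ be the global minimizer, $\Delta=-E(a)$ and $\ell=|E'(z)|$. The assumption implies

$$c(v-a)^2\le E(v)+\Delta\le C(v-a)^2\qquad(v\in\mathbb R).\tag{2.2}$$

The initial datum is

$$f_0=(1-p)f^{\rm loc}+pf^{\rm glob},\tag{2.3}$$

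where $f^{\rm loc}$ and $f^{\rm glob}$ are arbitrary probability measures on $[-\beta^{-2},\beta^{-2}]$ and $[a-\beta^{-1},a+\beta^{-1}]$, respectively.

Assumption 2.1 and (2.3) are in force throughout. Except in Section 4.1, we fix $0<\theta\le\theta_0$. The constant $\theta_0\le1/156$ depends only on $E$ and is lowered three times in the proofs. The positive constants $c,C$ may depend on $E$, $\theta$ and the tolerances $\varepsilon,\delta$ below, but on nothing else. We always take $\beta$ large, and $o(1)$ refers to $\beta\to\infty$ with the same uniformity.

## 3 Main properties

### 3.1 Pinning of the mean

Put $\rho=\beta^{-2/3}$. We call a time *pinned* if $|m|\le\rho$ and $V\le\beta^{-7/4}$ at that time.

**Proposition 3.1.** *Let $p\le\beta^{-9/5}$. If $V\le\beta^{-7/4}$ on $[0,T]$, then all times in $[0,T]$ are pinned.*

The proof uses two lemmas.

**Lemma 3.1.** *At all times, and also when $\theta=0$,*

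$$|m'|\le\sqrt V,\qquad|B+\bar\gamma u|\le\sqrt V,\qquad B^2\le A\le2\bar\gamma u^2+2V,\tag{3.1}$$

$$\theta V\le V'+2\int\bar\gamma u^2df\le2\theta V,\qquad M'\le-2D+7V^{3/2}.\tag{3.2}$$

*Proof.* Since $\gamma(v,w)+\gamma(w,v)=1$, symmetrization gives

$$m'=-\frac12\iint\tanh\Big(\frac\beta2\big(E(w)-E(v)\big)\Big)(w-v).\tag{3.3}$$

The bounds (3.1) follow from this, the Cauchy–Schwarz inequality and $w-v=(w-m)-u$.

Symmetrization also gives $\iint\gamma(v,w)(v-m)(w-m)=0$ and $V/2\le\int A\,df\le V$. The first identity says that $\int uB\,df=-\int\bar\gamma u^2df$. As $V'=2\int(uB+\theta A)\,df$, the bounds on $V'$ follow. Finally, by (3.1),

$$M'=\int\big(3u|u|(B-m')+6\theta|u|A\big)df\le-(3-12\theta)D+(6+12\theta)V^{3/2}.\qquad\square$$

Let $g(v)=\gamma(v,0)=1/(1+\omega(v))$. Then $g\ge1/2$ off $\Omega$ and $g\ge e^{-\beta\Delta}/2$ everywhere. Denote by $B_\Omega,A_\Omega$ the contributions of the partners $w\in\Omega$ to $B,A$.

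**Lemma 3.2.** *At pinned times $\bar\gamma\ge(1-o(1))g$, so that $\bar\gamma\ge1/3$ off $\Omega$, and $f([z,\infty))\le CV$. Uniformly in $v\ge z/8$, we have $|B_\Omega|\le CVv$, $A_\Omega\le CVv^2$ and*

$$\int_S\gamma(v,w)^j(v-w)^j\,df(w)=(1+o(1))\big(g(v)v\big)^j\tag{3.4}$$

*for $j=1,2$ and $S=\Omega^c$ or $S=(-\infty,z)$. Moreover,*

$$V'\le-\tfrac12V+Cf(\Omega),\qquad M'\le-\tfrac23M+CV.\tag{3.5}$$

*Proof.* Chebyshev's inequality gives the bounds on $f([z,\infty))$, $B_\Omega$ and $A_\Omega$. It also gives $\int_{|w|>2\rho}(1+w^2)\,df=o(1)$. For $|w|\le2\rho$ we have $\gamma(v,w)=(1-o(1))g(v)$, because $\beta\rho^2\to0$. For every $w\notin\Omega$ we have $\gamma(v,w)\le g(v)$. This proves (3.4) and the bound on $\bar\gamma$. Inserting the latter into (3.2) gives (3.5). $\square$

*Proof of Proposition 3.1.* Initially $|m|+V+M\le C\beta^{-9/5}$. Suppose that $|m|$ first equals $\rho$ at $t_1\le T$. We take $m(t_1)=\rho$, the other sign being identical. Let $t_0$ be the last earlier time with $m=\rho/2$. By (3.5), $M\le C\beta^{-7/4}$ on $[0,t_1]$.

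On $[t_0,t_1]$ let $J=\{|u|\le\rho/4\}$. We have $c\rho\le E'\le C\rho$ on $J$, so the integrand in (3.3) is at least $c\beta\rho(w-v)^2$ on $J^2$. Off $J^2$ its absolute value is at most $C\min(r,\beta r^3)$, where $r=\max(|v-m|,|w-m|)$. Since $\bar\gamma\ge1/3$ off $\Omega$ and $|u|\le Cu^2$ on $\Omega$,

$$m'\le-c\beta\rho\iint_{J^2}(w-v)^2+C\beta D+CV.$$

Now $f(J)\ge1/2$ and $|\int_Ju\,df|=|\int_{J^c}u\,df|\le4V/\rho$. The lower bound in (3.2) therefore yields

$$\iint_{J^2}(w-v)^2\ge\int_Ju^2df-\frac{32V^2}{\rho^2}\ge\frac{\theta V-V'}2-\frac{4D}\rho-\frac{32V^2}{\rho^2}.$$

Using $\beta V\le\rho$ and $2D\le7V^{3/2}-M'$, we find constants $c_1,C_1$ such that

$$(m-c_1\beta\rho V+C_1\beta M)'\le V\big(-c_1\theta\beta\rho+C+C\beta\sqrt V\big).$$

The right side is nonpositive, because $\beta\rho=\beta^{1/3}$ and $\beta\sqrt V\le\beta^{1/8}$. Integrating over $[t_0,t_1]$ gives $\rho/2\le C\beta^{-3/4}$, a contradiction. $\square$

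### 3.2 The mass leaving the local minimum

Let $\tilde g(v)=1/(1+e^{\beta\ell(v-z)})$. Convexity gives $\tilde g\le g$ on $\Omega$, and Taylor's formula gives $\tilde g=(1+o(1))g$ when $|v-z|\le C\beta^{-1}\log\beta$. Define $\chi$ by

$$\chi'(v)=\mathrm{const}\cdot v_+^{39}\,\tilde g(v)^4,\qquad\chi(0)=0,\quad\chi(\infty)=1,$$

and put $N=\int\chi\,df$. The normalizing constant stays between $c$ and $C$, and $f(\Omega)\le CN$.

**Proposition 3.2.** *At pinned times,*

$$N'\le-c\int\tilde g^5\chi\,df+C(V^6+\beta^{-24}).\tag{3.6}$$

*Proof.* For $v>0$ we have $\chi''\le39\chi'/v$, hence $\mathcal L\chi\le(\chi'/v)(vB+A/4)$.

For $0<v\le z/8$ we have $B\le-\bar\gamma v+2\rho$ and $A\le2\bar\gamma v^2+4\rho^2$. Thus $vB+A/4\le-v^2/6+2\rho v+\rho^2$, and $\mathcal L\chi\le-c\chi+C\rho^{40}$.

For $v\ge z/8$, Lemma 3.2 gives $vB+A/4\le v^2(-g/2+CV)$. Off $\Omega$ this implies $\mathcal L\chi\le-c\tilde g^4$. On $\Omega$, Young's inequality gives $\mathcal L\chi\le-c\tilde g^5+CV^5$. We integrate and use $f(\Omega)\le CV$. $\square$

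### 3.3 The mass near the global minimum

For $-\Delta<h<0$ define a smoothed version of $\int(h-E)_+df$ by

$$S_h=\frac1\beta\int\log\big(1+e^{\beta(h-E)}\big)df.$$

**Proposition 3.3.** *At all times,*

$$S_h'\ge c\iint_{\{E\le h\}^2}(v-w)^2-Ce^{\beta h}V.\tag{3.7}$$

*Proof.* Put $\psi=1/(\omega+e^{-\beta h})$ and $H(v,w)=\gamma(v,w)\omega(v)$, which is symmetric. The test function in $S_h$ has first derivative $-\omega\psi E'$ and second derivative at least $-\omega\psi E''$. With $L=\sup|E''|$ and $R(v,w)=E(w)-E(v)-E'(v)(w-v)$, we obtain

$$S_h'\ge\iint H(v,w)\psi(v)\big[E(v)-E(w)+R(v,w)-\theta L(v-w)^2\big].$$

The term $E(v)-E(w)$ contributes a nonnegative amount after symmetrization, since $\psi$ is an increasing function of $E$.

On $\Omega^2$ the rest of the bracket is at least $c(v-w)^2$, provided $4\theta_0L\le\inf_\Omega E''$. Also $H\psi(v)\ge\gamma(v,w)/2$ when $E(v)\le h$. These two facts give the first term of (3.7). Off $\Omega^2$ we have $H\le1$, $\psi\le e^{\beta h}$ and $R\ge-L(v-w)^2/2$, which gives the second. $\square$

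## 4 Convergence to the local or the global minimum

### 4.1 The case without noise

**Theorem 4.1.** *Let $\theta=0$ and $G(v)=\int_0^v\omega$. The solution reaches consensus at the point determined by $G(\tilde v)=\int G\,df_0$. Suppose that $-\beta^{-1}\log p\to\eta$ as $\beta\to\infty$. Then $\tilde v\to0$ if $\eta>\Delta$, and $E(\tilde v)\to\eta-\Delta$ if $\eta<\Delta$.*

*Proof.* For every $r$ we have $\frac d{dt}\int(v-r)_+^2df\le2\int(v-r)_+^2df$, and likewise for $(r-v)_+$. Hence the support stays in its initial convex hull. There $\gamma$ has a positive lower bound, so $V$ decays exponentially and $m$ converges, by Lemma 3.1. Since $H$ is symmetric,

$$\frac d{dt}\int G\,df=\iint H(v,w)(w-v)=0,$$

which identifies $\tilde v$.

We have $\int G\,df_0=pe^{\beta\Delta+o(\beta)}+O(\beta^{-2})$. If $\eta>\Delta$, this forces $|\tilde v|\le1/\beta$. If $\eta<\Delta$, we conclude from $\tilde v\le a+1/\beta$, the monotonicity of $G$, and the limit $\beta^{-1}\log G\to-E$ on $[z,a]$. $\square$

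In particular, without noise every minority of polynomial size leads the swarm to the global minimizer.

### 4.2 The case with noise and a subcritical minority

Let

$$K=\left(\frac{\pi}{2\theta\,\ell\,(a-z)\,\Delta}\right)^2,$$

which is the constant in (1.2). It comes from the following two facts. The first holds wherever $v=z+o(1)$ and $g=o(1)$, because $g'=\beta E'g(1-g)$:

$$dv=-\frac{1+o(1)}{\beta\ell}\,\frac{dg}g,\qquad\int_0^\infty\frac{z\,dg}{g^2z^2+b}=\frac\pi{2\sqrt b}.\tag{4.1}$$

**Theorem 4.2.** *Let $0<\theta\le\theta_0$ and $0<\varepsilon<1$. There is $\beta_0$ such that, for $\beta\ge\beta_0$ and $p\le(1-\varepsilon)K\beta^{-4}$, every solution reaches consensus at a point with $|\tilde v|\le\beta^{-2/3}$.*

Put $q=(1-\varepsilon)K\beta^{-4}$, and let $T^*\le\infty$ be the first time at which $V=\beta^{-3}$. All earlier times are pinned, by Proposition 3.1. We first bound the lifetime of the minority.

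**Lemma 4.1.** *For $t<T^*$ and fixed $\delta>0$,*

$$V(t)\le\exp\big(2\beta\Delta-cte^{-\beta\Delta}\big),\qquad f_t([a+\delta,\infty))=o(q).$$

*Proof.* Let $\varphi(v)=\zeta(v)\,\omega(\min(v,a))^2$, where $\zeta$ is a fixed smooth function rising from $0$ to $1$ on $[z/2,z]$. Then $\varphi\in C^1$. Put

$$\Phi(v)=\int_0^v\varphi,\qquad F=\int\Phi\,df,\qquad\mathcal I=\int_{[z,\infty)}gv\varphi\,df.$$

*Pairs in $[z,\infty)$.* Let $z\le v<w$, $r=w-v$, $\gamma=\gamma(v,w)$ and $\gamma_*=1-\gamma$. The two particles together contribute to $F'$ the amount

$$\Pi=r\big[\gamma\varphi(v)-\gamma_*\varphi(w)\big]+\theta r^2\big[\gamma^2\varphi'(v)+\gamma_*^2\varphi'(w)\big].$$

Suppose first that $v<a$. Set $\tau=\beta(E(v)-E(w))$ if $w\le a$, and $\tau=\beta(E(v)+E(w)+2\Delta)$ if $w>a$. In both cases

$$\gamma\varphi(v)=e^{-\tau}\gamma_*\varphi(w),\qquad\beta|E'(v)|r\le C_0\tau,$$

with $C_0$ depending only on $E$. For the inequality, use $|E'(v)|\le L(a-v)$ together with $E(v)-E(w)\ge cr(a-v)$ in the first case and (2.2) in the second.

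On $[z,a]$ we have $\varphi'=2\beta|E'|\varphi$. In the first case $\gamma_*\le e^{-\tau}$ and $|E'(w)|\le|E'(v)|$, while in the second $\varphi'(w)=0$. Hence, provided $4\theta_0C_0\le1$,

$$\Pi\le r\gamma_*\varphi(w)\big[e^{-\tau}-1+4\theta C_0\tau e^{-\tau}\big]\le0.$$

If $v\ge a$, then $\Pi=r\varphi(a)(\gamma-\gamma_*)$, which is nonpositive for $v\le z'$. The pairs with $v>z'$ contribute at most $2f([z',\infty))\,\mathcal I=o(1)\mathcal I$.

*The other pairs.* By (3.4), the partners $w<z$ of a particle at $v\ge z$ contribute at most $-(1-o(1))gv\varphi+C\beta1_{[z,a]}$. On $[z/2,z)$ we have $\mathcal L\Phi\le C\beta\bar\gamma|u|^3$. Since $g^2\varphi\ge1/4$ on $\bar\Omega$, Young's inequality gives, for each fixed $\kappa>0$,

$$\beta f(\bar\Omega)\le\kappa\,\mathcal I+C_\kappa\beta^2D.\tag{4.2}$$

Altogether $F'\le-\mathcal I/2+C_2\beta^2D$.

*A Lyapunov functional.* Let $\mathcal F=F+C_2\beta^2M+c_2\beta V$ with $c_2$ small. By (3.2), (3.5), (4.2) and $\beta\sqrt V\le\beta^{-1/2}$,

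$$\mathcal F'\le-c(\mathcal I+\beta^2D+\beta V)\le-ce^{-\beta\Delta}\mathcal F.$$

The last step uses $g,\bar\gamma\ge ce^{-\beta\Delta}$, together with $\Phi\le v\varphi$ for $v\ge z$ and $\Phi\le C|u|^3$ for $v<z$.

Dominated convergence gives $\Phi(a+1/\beta)=o(e^{2\beta\Delta})$, so $\mathcal F(0)=o(qe^{2\beta\Delta})$. Both claims follow, since $\Phi\ge\delta e^{2\beta\Delta}$ on $[a+\delta,\infty)$. $\square$

*Proof of Theorem 4.2.* We show that almost no mass crosses the layer before time $T=\beta^2e^{\beta\Delta}$. Define $z<z_1<z_2<a$ by

$$g(z_1)=\sqrt q\log\beta,\qquad g(z_2)=\sqrt q/\log\beta.$$

Put $z_0=z_1-1/\beta$ and $z_3=z_2+1/\beta$. All four points lie in $\Omega$, within $C\beta^{-1}\log\beta$ of $z$.

Suppose that $t<T^*$ and $f([z_3,\infty))\le(1+\delta)q$. For $v\in[z_0,z_3]$ we have $|B_\Omega|\le C\beta^{-3}=o(g)$. The partners in $(z,z_3)$ contribute $O(\beta^{-5}\log^2\beta)=o(q)$ to $A_\Omega$. Those beyond $a+\delta$ contribute $o(q)$, by Lemma 4.1. With $b=q(a+\delta-z)^2$, formula (3.4) therefore gives

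$$B\le-(1-\delta)gz,\qquad A\le(1+2\delta)(g^2z^2+b).$$

Thus $B+\theta kA\le0$ on $[z_0,z_3]$, where

$$k=\frac{(1-3\delta)gz}{\theta(g^2z^2+b)}.$$

Let $\Lambda(v)=\int_{z_1}^vk$. By (4.1), for $\delta$ small in terms of $\varepsilon$,

$$\Lambda(z_2)=\beta\Delta\,\frac{(1-3\delta+o(1))(a-z)}{(a+\delta-z)\sqrt{1-\varepsilon}}\ge\beta(\Delta+c).$$

Take a smooth $\zeta$ supported in $[z_0,z_3]$, equal to $1$ on $[z_1,z_2]$, monotone on either side, and with $|\zeta'|\le C\beta$. Let $\Psi$ increase from $0$ to $1$ with $\Psi'=\zeta e^\Lambda/Z$. Then $Z\ge ce^{\Lambda(z_2)}/\beta$. Since $\zeta'>0$ only where $\Lambda\le0$,

$$\mathcal L\Psi=\frac{e^\Lambda}Z\big[\zeta(B+\theta kA)+\theta\zeta'A\big]\le C\beta^2e^{-\beta(\Delta+c)}.$$

We have $\int\Psi\,df_0\le q$ and $f([z_3,\infty))\le\int\Psi\,df$. By continuity, $\int\Psi\,df<(1+\delta)q$ for all $t<\min(T,T^*)$.

For $v\le z_3$ we have $\tilde g^5\ge\beta^{-11}$. On the same time interval, (3.6) thus gives

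$$N'\le-c\beta^{-11}(N-2q)_++C\beta^{-18}.$$

Hence $N\le3q$, and $V\le Cq$ by (3.5). For $T\le t<T^*$, Lemma 4.1 gives $V\le e^{-c\beta^2}$. So $V$ never reaches $\beta^{-3}$, and $T^*=\infty$. By Lemma 4.1 the variance decays exponentially, so $m$ converges by (3.1). Its limit satisfies $|\tilde v|\le\rho$ because all times are pinned. $\square$

### 4.3 The case with noise and a supercritical minority

**Theorem 4.3.** *Let $0<\theta\le\theta_0$ and $0<\varepsilon<1$. There is $\beta_0$ such that, for $\beta\ge\beta_0$ and $p\ge(1+\varepsilon)K\beta^{-4}$, every solution reaches consensus at a point with $|\tilde v-a|\le\varepsilon$.*

For $1\le i\le7$ let $U_i=[l_i,r_i]=\{E\le-\Delta+i\delta\}$, and write $S_i$ for $S_{-\Delta+i\delta}$. Fix $\delta$ so small that $U_2\subset[a-\varepsilon,a+\varepsilon]$ and

$$0<\frac{(1+\delta)(a-z)}{(l_2-z)\sqrt{1+\varepsilon/2}}\,\Delta<\Delta-10\delta.\tag{4.3}$$

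Let $T^\circ\le\infty$ be the first time at which $\int_0^tV=e^{\beta(\Delta-8\delta)}$.

By (3.7), $S_i(t)\ge S_i(s)-Ce^{-\beta\delta}$ for $s\le t<T^\circ$. Directly from the definition,

$$S_i\le(i\delta+o(1))f(U_{i+1})+e^{-\beta\delta},\qquad S_1(0)\ge(\delta-o(1))p,\qquad S_4\ge\delta f(U_3).$$

Consequently, for $s\le t<T^\circ$ and $q\ge q_0:=(1+\varepsilon/2)K\beta^{-4}$,

$$f_t(U_2)\ge q_0,\qquad f_s(U_3)\ge q\ \Longrightarrow\ f_t(U_5)\ge q/5.\tag{4.4}$$

Integrating (3.7) for $S_7$, and then using $f(U_2)\ge q_0$, we also obtain

$$\int_0^{T^\circ}\!\!\iint_{U_7^2}(v-w)^2\,dt\le C,\qquad\int_0^{T^\circ}f(U_7\setminus U_3)\,dt\le C\beta^4.\tag{4.5}$$

The main step is to show that the minority doubles well within its lifetime.

**Lemma 4.2.** *Let $p\le q\le\beta^{-9/5}$, $T=e^{\beta(\Delta-9\delta)}$ and $s\le\beta T$. Suppose that $N\le2q$ on $[0,s]$ and $f_s(U_3)\ge q$. Then there is $s'\le s+T$ such that $N\le4q$ on $[0,s']$ and $f_{s'}(U_3)\ge2q$. All times in $[0,s']$ are pinned.*

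*Proof.* Let $t_1$ be the smaller of $s+T$ and the first time at which $N=4q$. By Proposition 3.1, (3.5) and continuity, all times in $[0,t_1]$ are pinned and $V\le Cq$ there. In particular $t_1<T^\circ$. We work on $I=[s,t_1]$, where $f(U_5)\ge q/5$.

*Step 1: the pull of the minority.* We claim that

$$B_\Omega\ge cq\ \text{ on }[z/8,l_6],\qquad B\le-cq\ \text{ on }[r_6,\infty).\tag{4.6}$$

The partners in $U_5$ pull towards $a$ with strength at least $cq$. A partner $w\in\Omega$ pulling the other way has $E(w)-E(v)\ge c|w-v|$, hence $\gamma(v,w)|w-v|\le C/\beta$. Such partners have total mass at most $Cq$. For the second claim, the partners off $\Omega$ contribute a negative amount by (3.4).

Take a smooth convex $W$ that vanishes for $v\le r_6$ and has $W'=1$ for $v\ge r_7$. Then $\mathcal LW\le-cq1_{[r_7,\infty)}+C1_{U_7\setminus U_3}$ and $0\le\int W\,df\le C$. By (4.5),

$$\int_If([r_7,\infty))\,dt\le C\beta^4/q.\tag{4.7}$$

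*Step 2: crossing the layer.* On $[z/8,l_6]$ put

$$b(v)=\max\Big\{q_0(l_2-v)^2,\ \frac q5(l_5-v)^2\Big\},\qquad k=\frac{(1+\delta)gv}{\theta(g^2v^2+b)},\qquad\Lambda(v)=\int_v^{l_6}k.$$

Here $\gamma(v,w)=1-o(1)$ for $w\in U_5$. Hence (3.4) and (4.4) give $A\ge(1-o(1))(g^2v^2+b)$. With (4.6), this yields $B+\theta kA\ge cq$.

Let $\zeta$ be smooth, supported in $[z/8,l_6]$, equal to $1$ on $[z/4,l_7]$ and monotone on either side. A primitive $W$ of $\zeta e^{-\Lambda}$ is bounded and satisfies

$$\mathcal LW\ge cq\,e^{-\Lambda}1_{[z/4,l_7]}-C1_{U_7\setminus U_3}.$$

Therefore

$$\int_I\int_{[z/4,l_7]}e^{-\Lambda}\,df\,dt\le C\beta^4/q.\tag{4.8}$$

We need two bounds on $\Lambda$. First, $k\le Cg/q$ and $g'\le-c\beta g$ on $[z,l_6]$, so

$$\Lambda(v)\le\frac{Cg(v)}{\beta q}\qquad(z\le v\le l_6).\tag{4.9}$$

In particular $\Lambda(z+\beta^{-1/2})=o(1)$. Second, since $k\le C/g$, the region where $g\ge1/\beta$ contributes $O(1)$ to $\Lambda(z/4)$. On the remaining interval (4.1) applies, with $b\ge(1-o(1))q_0(l_2-z)^2$. By (4.3),

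$$\Lambda(z/4)\le\beta(\Delta-10\delta).\tag{4.10}$$

*Step 3: the length of $I$.* For $u\le z/3$, (3.1) gives $|B-m'|\le C\sqrt{u^2+q}$ and $A\ge B^2\ge(|u|/3-\sqrt V)_+^2$. The partners in $U_5$ give $A\ge cq$. Thus $A\ge c(u^2+q)$.

The function $\Xi(u)=(u+\sqrt{u^2+q})^n$ satisfies

$$\Xi'=\frac{n\,\Xi}{\sqrt{u^2+q}},\qquad\Xi''\ge\frac{n(n-1)\,\Xi}{u^2+q}.$$

For a large constant $n$, it follows that $(B-m')\Xi'+\theta A\Xi''\ge\Xi$ for $u\le z/3$.

Cut off $\Xi'$ smoothly on $[z/3,2z/5]$, so that $\Xi$ becomes bounded. At least three quarters of the mass has $|u|\le2\sqrt V$, and there $\Xi\ge cq^{n/2}$. Hence

$$\frac d{dt}\int\Xi(v-m)\,df\ge cq^{n/2}-Cf([z/4,z/2]).$$

By (4.8) and (4.10), $|I|\le C\beta^{2n+8}e^{\beta(\Delta-10\delta)}<T$. So $N(t_1)=4q$.

*Step 4: the new mass reaches the bottom.* By (3.6), $N'\le Cq^6$. Hence $N\ge3q$ on a final interval $I'\subset I$ of length $cq^{-5}$.

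Define $\bar z$ by $\tilde g(\bar z)=\beta q$. Integrating (3.6) over $I'$ gives

$$\int_{I'}\int_{v\le\bar z}\chi\,df\,dt\le Cq(\beta q)^{-5}=o(q)|I'|.$$

We have $g(\bar z)=(1+o(1))\beta q$, so $\Lambda\le C$ on $[\bar z,l_7]$ by (4.9). Then (4.5), (4.7) and (4.8) give

$$\int_{I'}f([\bar z,\infty)\setminus U_3)\,dt\le C\beta^4/q=o(q)|I'|,$$

because $\beta^4q^3\to0$. At some $s'\in I'$ we therefore have $\int_{U_3^c}\chi\,df\le q$. Since $\chi\le1$ and $N(s')\ge3q$, we get $f_{s'}(U_3)\ge2q$. $\square$

*Proof of Theorem 4.3.* Put $\bar q=\beta^{-9/5}$. If $p\ge\bar q$, take $s=0$. Otherwise apply Lemma 4.2 $O(\log\beta)$ times, starting from $q=p$ at time $0$. Either way, with $Q=\int(v-a)^2df$, we obtain a time $s$ such that

$$f_s(U_3)\ge\bar q,\qquad Q(s)\le C,\qquad\int_0^sV\,dt\le\tfrac12e^{\beta(\Delta-8\delta)}.$$

From now on the mean need not be pinned.

On $[s,T^\circ)$, (4.4) gives $A\ge c\bar q$ off $U_6$. Since $|B|\le\sqrt A$, a constant $k=C\beta^{9/10}$ satisfies $\theta kA-|B|\ge c\sqrt{\bar q}$ there. Test the equation with a primitive of

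$$\operatorname{sgn}(a-v)\,\zeta(v)\,e^{-k|v-a|},$$

where $0\le\zeta\le1$ is smooth, vanishes on $U_6$ and equals $1$ off $U_7$. On $U_7$ we have $A\le C$, because $\gamma(v,w)\le\min(1,\omega(w))$ and $E$ grows quadratically. As in Step 2, (4.5) gives, for each fixed $R$,

$$\int_s^{T^\circ}f([a-R,a+R]\setminus U_7)\,dt\le e^{C_R\beta^{9/10}}.\tag{4.11}$$

Next, a pair with $x=v-a$, $y=w-a$ and $|x|\le|y|$ contributes to $Q'$ at most

$$\big(\gamma(v,w)-\gamma(w,v)\big)(y^2-x^2)-(1-2\theta)(x-y)^2.$$

If $|y|\le R$, this is at most $C\beta(x-y)^2$. If $E(w)\ge E(v)$, the first term is nonpositive.

In the remaining case, (2.2) gives $|x|\ge c_0|y|$, with $c_0\in(0,1)$ depending only on $E$. For $R$ large, the monotonicity of $E$ near infinity then forces $xy<0$. Hence $y^2-x^2\le\frac{1-c_0}{1+c_0}(x-y)^2$. Provided $\theta_0<c_0/2$, we conclude that

$$Q'\le-cV+C\beta\iint_{[a-R,a+R]^2}(v-w)^2.$$

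By (4.5) and (4.11), both $\sup_{[s,T^\circ)}Q$ and $\int_s^{T^\circ}V\,dt$ are at most $e^{C\beta^{9/10}}$. It follows that $T^\circ=\infty$, that $V$ is integrable and that $m$ is bounded.

Since $V'\le2\theta V$, we get $V\to0$. For bounded $m$, (3.3) gives $|m'|\le C_\beta V$, so $m$ converges. Its limit lies in $U_2$, because $f_t(U_2)\ge q_0$ for all $t$. $\square$

**Remark 4.1.** For $p=\beta^{-5}$ the right side of (1.1) tends to $-\Delta$. Without noise, $E(\tilde v)\to-\Delta$ as well. With any fixed $0<\theta\le\theta_0$, instead, $E(\tilde v)\to0$. Moreover $K$ is proportional to $\sigma^{-4}$, so a weaker noise has a larger asymptotic threshold.

## 5 Higher dimensions and an example

In $\mathbb R^d$, the anisotropic model of [3] has generator $B\cdot\nabla+\theta\sum_iA_i\partial_i^2$, where $A_i=\int\gamma^2(w_i-v_i)^2df(w)$.

**Corollary 5.1.** *Let $E\in C^2(\mathbb R^d)$ be bounded below, and suppose that its restriction to a line parallel to a coordinate axis satisfies Assumption 2.1. For data (2.3) on this line, Theorems 4.1–4.3 hold with the same constants. For each fixed $\beta\ge\beta_0$, the conclusions of Theorems 4.2 and 4.3, with the radii doubled, persist in a neighbourhood of $f_0$ for the Wasserstein distance of order four on $\mathbb R^d$.*

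*Proof.* For each transversal coordinate, the proof of Lemma 3.1 gives $V_i'\le2\theta V_i$ and $|m_i'|\le\sqrt{V_i}$. So the solution stays on the line and solves (2.1).

For the second claim, let constants depend on $\beta$. The upper bounds on $|m'|$, $V'$ and $M'$ in Lemma 3.1 hold in $\mathbb R^d$ with the same proof. While $m$ is bounded and $V\le1$, we have $\bar\gamma\ge c$ and $\bar\gamma\ge\frac12-C(|u|+\sqrt V)$. Hence

$$V'\le-\tfrac12V+CM+CV^{3/2},\qquad M'\le-cM+7V^{3/2}.$$

Once $V+M$ is small, it therefore decays exponentially, and $m$ moves by at most $C\sqrt{V+M}$. The second inequality also shows that $M\to0$ along the solutions on the line.

Now take any sequence of solutions whose data converge to $f_0$. By tightness and the bound on fourth moments, a subsequence converges to a solution starting from $f_0$, together with its moments up to order three. At a large fixed time, the late terms of this subsequence have $V+M$ small and $m$ close to the consensus point of the limit. The stability just proved gives the claim. $\square$

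In particular, both outcomes occur for smooth, everywhere positive densities in every dimension.

As an example, take the Rastrigin function $\sum_i\big(v_i^2+10-10\cos2\pi v_i\big)$. Place the majority at the local minimizer near $(-1,0,\dots,0)$ and the minority at the origin. After a translation and the subtraction of a constant, Assumption 2.1 holds on the first axis, with $\Delta\approx0.995$, $a-z\approx0.0714$ and $\ell\approx27.4$. In every dimension,

$$p_c\sim K\beta^{-4},\qquad K\approx2.6\,\lambda^2/\sigma^4,$$

against roughly $e^{-0.995\beta}$ without noise.

## 6 Conclusions

In the mean-field binary dynamics, a small noise changes the cost of convincing a trapped majority. A minority of mass $p$ needs $\beta$ of order $\log(1/p)$ without noise, but $\beta\sim(K/p)^{1/4}$ with it. The cause lies in the binary rule itself, whose drift is linear in the weight $\gamma$ while its diffusion is quadratic.

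Three cases remain open. We have not treated $\theta>\theta_0$. We have not treated the Boltzmann equation, whose finite jumps can clear the thin layer. Finally, for isotropic noise in dimension at least two, particles can travel around the well and enter it from behind, so we expect a different threshold.
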